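# LEXICOGRAPHIC BANDITS UNDER A GAUSSIAN PRIOR: THE OPTIMAL PRICE OF PRIORITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regret bounds for lexicographic bandits charge the $i$-th objective a factor $\Lambda_i=1+\lambda+\dots+\lambda^{i-1}$, where $\lambda$ bounds the conflict between objectives. A recent paper on Bayesian methods for this problem asks whether the factor can be removed. We answer this for Gaussian priors, up to logarithms. At confidence $1-\delta$, the factor stops growing at an explicit level
$$\Gamma\le\min\Big\{1/\delta,\ \exp\sqrt{2\log(1+\lambda)\log(1/\delta)}\Big\},$$
which depends neither on $i$ nor on the number of objectives. **(i)** For multi-armed bandits, under that paper's hypotheses, we replace $\Lambda_i^2$ by $\min\{\Lambda_i,\Gamma\}^2$, and prove that this is optimal for every $i$ when $\lambda\ge3$. **(ii)** For linear bandits with arbitrary compact arm sets fixed in advance, we prove regret $\widetilde O(\min\{\Lambda_i,(1+\lambda)\Gamma\}\,d\sqrt T)$, and show that the cap $(1+\lambda)\Gamma$ is optimal. **(iii)** Without any trade-off assumption, the optimal Bayesian rate in the linear model is $T^{3/4}$.

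## 1 INTRODUCTION

In a lexicographic bandit, every arm yields $m$ rewards ranked by importance. The agent competes with the lexicographically best arm and wants small regret on all objectives at once (Tekin & Turgay, 2018; Hüyük & Tekin, 2021). The usual assumption is that an arm can gain on one objective at most $\lambda$ times what it loses on a more important one (Xue et al., 2024). An estimation error can then be multiplied by $\lambda$ at each level of the hierarchy, which produces the factor $\Lambda_i$.

Our starting point is *Multi-Objective Bandits with Hierarchical Preferences: A Thompson Sampling Approach* (Anonymous, n.d.), called HP below. Its Theorem 1 treats $K$ arms with a Gaussian prior and bounds the $i$-th regret by $O(\Lambda_i^2\sum_a\log(mKT)/\Delta^i(a))$. Its Theorem 2 gives $\widetilde O(\Lambda_id^{3/2}\sqrt T)$ for linear rewards. For $\lambda>1$, both bounds become trivial after $O(\log_\lambda T)$ objectives. HP leaves the removal of $\Lambda_i$ as an open problem.

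We show that a prior makes long chains of amplification very unlikely. Suppose an arm cannot be ruled out at accuracy $\varepsilon$. Then its $j$-th gap is at most about $\Lambda_j\varepsilon$. The trade-off assumption also forces this gap to be at least $-\Lambda_j\varepsilon$. Each level therefore requires a fresh Gaussian variable to fall in a short interval, and these probabilities multiply. With infinitely many arms a union bound is unavailable, so we apply the argument to one Gaussian supremum per level.

**Table 1:** Regret on objective $i$, with logarithms omitted.

| Result | Regret | Model | Parameters |
|---|---|---|---|
| HP, Theorem 1 | $\Lambda_i^2\sum_a1/\Delta^i(a)$ | $K$ arms | Gaussian prior |
| Xue et al. (2026a) | $\Lambda_i\sqrt{KT}$ | $K$ arms | arbitrary |
| **Theorem 1** | $\min\{\Lambda_i,\Gamma\}^2\sum_a1/\Delta^i(a)$ | $K$ arms | Gaussian prior |
| **Theorem 1**, in expectation | $K+\min\{\lambda,\sqrt T\}$ | $K$ arms | Gaussian prior |
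| HP, Theorem 2 | $\Lambda_id^{3/2}\sqrt T$ | linear | arbitrary |
| **Theorem 2** | $\min\{\Lambda_i,(1+\lambda)\Gamma\}d\sqrt T$ | linear | Gaussian prior |
| **Theorem 3**, in expectation, no $\lambda$ | $(dT)^{3/4}$ | linear | Gaussian prior |

The contributions are the following.

- We strengthen Theorem 1 of HP under the same hypotheses. The factor in the new bound is capped uniformly in $i$, and the expected regret is at most linear in $\lambda$ on every objective.
- We obtain such a cap for linear bandits, with no loss in the dimension. The agent need not know the prior, and any number of leading objectives may be arbitrary and contain ties.
- We prove lower bounds that hold for all algorithms and match both caps up to logarithms.

## 2 RELATED WORK

**Bayesian Bandits.** Agrawal & Goyal (2013) proved the rate $\widetilde O(d^{3/2}\sqrt T)$ for linear Thompson sampling, while confidence ellipsoids give $\widetilde O(d\sqrt T)$ (Abbasi-Yadkori et al., 2011). Averaging gap-dependent bounds over a prior goes back to Lai (1987), with finite-time versions by Atsidakou et al. (2023). These works have one objective.

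**Multi-Objective Bandits.** The trade-off assumption and the elimination rule that we use are due to Xue et al. (2024). Xue et al. (2025) obtained the dependence $d\sqrt T$ for lexicographic linear bandits, so we do not claim the improvement from $d^{3/2}$ to $d$. The factor $\Lambda_i$ persists in recent work on low-rank models (Xue et al., 2026b). The closest result is that of Xue et al. (2026a), who bound the number of pulls of an arm through the effective gap $\max_j\Delta^j(a)/\Lambda_j$. We use that idea, and our algorithms are minor variants of those in these papers and HP. What is new, to our knowledge, is the law of the effective gap under a prior, its extension to infinite arm sets, and the lower bounds.

**Random Instances.** Our viewpoint is that of smoothed analysis (Spielman & Teng, 2004), and Lemma 4 is a winner-gap estimate in the spirit of Beier & Vöcking (2006). Lemma 2 and its proof follow Nazarov (2003) and Chernozhukov et al. (2015). Theorem 3 uses a standard curvature bound for Gaussian smoothing; see Abernethy et al. (2014).

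## 3 PROBLEM SETTING

**Notation.** We write $[m]=\{1,\dots,m\}$, $z_+=\max\{z,0\}$ and $\|x\|_V=\sqrt{x^\top Vx}$. Superscripts on $\theta$, $\mu$, $\Delta$ and $R$ index objectives. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$. Throughout, $T\ge2$ and $\delta\in(0,1)$. The symbol $\widetilde O$ hides logarithms of $m,K,d,T,1/\delta$ and the scales of the prior, the parameters and the noise. It hides no dependence on $\lambda$.

**MOMAB.** In the multi-objective multi-armed bandit there are $K\ge2$ arms with means $\mu^i(a)=\theta^i_a$. As in HP,
$$\theta^i_a\sim\mathcal N(\theta^i_{0,a},\sigma_0^2)\ \text{ independently},\qquad y^i_t\sim\mathcal N(\theta^i_{a_t},\sigma^2),\tag{1}$$
where $a_t$ is the arm played in round $t$ and the noise is independent across rounds.

**MOSLB.** In the multi-objective stochastic linear bandit, the arm sets $\mathcal A_1,\dots,\mathcal A_T$ are nonempty compact subsets of the unit ball of $\mathbb R^d$, fixed in advance. The means are $\mu^i(x)=\langle\theta^i,x\rangle$. Given the parameters, the past and the played arm $x_t$,
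$$y^i_t-\mu^i(x_t)\ \text{ is $\sigma$-sub-Gaussian for each } i.\tag{2}$$
For some $p\in[m]$, the vectors $\theta^1,\dots,\theta^{p-1}$ are arbitrary and fixed, while
$$\theta^i\sim\mathcal N(\theta^i_0,\sigma_0^2I)\ \text{ independently},\qquad\|\theta^i_0\|\le b\sigma_0\qquad(p\le i\le m).\tag{3}$$
The case $p=1$ is the analogue of (1) and is the one shown in Table 1. The agent is given a number $B$ and relies on
$$\|\theta^i\|\le B\quad\text{for all } i\in[m].\tag{4}$$

**Definition 1 (Gaps and Regret)** *The optimal arm $x^*_t$ maximizes $\mu^1$, then $\mu^2$ among those maximizers, and so on. We set*
$$\Delta^i_t(x)=\mu^i(x^*_t)-\mu^i(x),\qquad R^i(T)=\sum_{t=1}^T\Delta^i_t(x_t),\qquad\bar R^i(T)=\sum_{t=1}^T|\Delta^i_t(x_t)|.$$

We drop $t$ when the arm set is clear, and write $a^*$ in MOMAB. The absolute regret $\bar R^i\ge R^i$ allows no cancellation between rounds. The trade-off assumption of HP is
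$$-\Delta^i_t(x)\le\lambda\max_{j<i}\Delta^j_t(x)\qquad\text{for all $t$, all arms $x$ and all } i\ge2.\tag{5}$$
Define the effective gap $\tilde\Delta_t(x)=\max_{j\in[m]}\Delta^j_t(x)/\Lambda_j\ge0$. Since $\Lambda_i=1+\lambda\Lambda_{i-1}$, condition (5) gives
$$|\Delta^i_t(x)|\le\Lambda_i\tilde\Delta_t(x).\tag{6}$$

Under a prior, (5) is an event. We call it $\mathcal E_\lambda$, and in MOSLB we include (4) in it. A statement holds *on $\mathcal E_\lambda$ up to probability $\delta$* if $\Pr(\mathcal E_\lambda\text{ holds and the statement fails})\le\delta$. This is the sense in which HP proves its Theorem 1. Replacing $\delta$ by $\delta\Pr(\mathcal E_\lambda)$ gives guarantees conditional on $\mathcal E_\lambda$.

**Definition 2 (Saturation Level)** *For $n\ge1$, let*
$$\Gamma_n=\left(\frac{\Lambda_1\Lambda_2\cdots\Lambda_n}{\delta}\right)^{1/n},\qquad\Gamma=\inf_{n\ge1}\Gamma_n.$$

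We use two properties. First,
$$1\le\Gamma\le\min\Big\{1/\delta,\ \exp\sqrt{2\log(1+\lambda)\log(1/\delta)}\Big\}.\tag{7}$$
The first upper bound is $\Gamma_1$. For the second, use $\Lambda_j\le(1+\lambda)^{j-1}$ and $n=\lceil\sqrt{2\log(1/\delta)/\log(1+\lambda)}\rceil$, or let $n\to\infty$ if $\lambda=0$. Second,
$$\Gamma<\Lambda_r\quad\Longrightarrow\quad\Gamma=\Gamma_n\text{ for some }n\le r.\tag{8}$$
Indeed, for $n>r$, $\Gamma_n$ is a weighted geometric mean of $\Gamma_r,\Lambda_{r+1},\dots,\Lambda_n$, so $\Gamma_n\ge\min\{\Gamma_r,\Lambda_r\}$.

## 4 ALGORITHMS

Both methods use the following rule of Xue et al. (2024).

> **Algorithm 1** Lexicographic Arm Elimination, $\mathrm{LAE}(S,\hat\mu,\varepsilon)$
>
> 1. Set $S^0=S$.
> 2. For $i=1,\dots,m$, set $S^i=\{x\in S^{i-1}:\hat\mu^i(x)\ge\max_{S^{i-1}}\hat\mu^i-(4\Lambda_i-2)\varepsilon\}$.
> 3. Return $S^m$.

### 4.1 Distribution-Known Method

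Algorithm 2 is the method DK-BULB of HP, with one elimination per sweep through the active arms. Let $L=\log(mKT/\delta)$, and let $\hat\sigma_k^2=(\sigma_0^{-2}+k\sigma^{-2})^{-1}$ be the posterior variance after $k$ samples.

> **Algorithm 2** Posterior elimination for MOMAB
>
> Start with $S=[K]$. For $k=0,1,2,\dots$, until $T$ rounds have been played:
>
> 1. For $a\in S$ and $i\in[m]$, let $\hat\mu^i(a)$ be the posterior mean of $\theta^i_a$ given its $k$ samples.
> 2. Set $S\leftarrow\mathrm{LAE}(S,\hat\mu,\hat\sigma_k\sqrt{2L})$.
> 3. Play every arm of $S$ once.

**Theorem 1** *Assume (1). Let $\kappa=1+\sqrt{2\log(K+1)}$ and $H=2\sqrt{2L}+\max_{i,a,a'}|\theta^i_{0,a}-\theta^i_{0,a'}|/\sigma_0$. Algorithm 2 satisfies the following.*

*(i) On $\mathcal E_\lambda$ up to probability $2\delta$, for all $i\in[m]$,*
$$R^i(T)\le\sum_{\Delta^i(a)>0}\left(\min\{\Lambda_i,\sqrt2\kappa H\Gamma\}^2\cdot\frac{32\sigma^2L}{\Delta^i(a)}+\Delta^i(a)\right).$$

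*(ii) For each $n\in[m]$, on $\mathcal E_\lambda$ up to probability $3\delta$, $\ \max_i\bar R^i(T)=\widetilde O(K+\Gamma_n^2)$.*

*(iii) If $m\ge2$ and $\delta=T^{-2}$, then $\mathbb E[\mathbf 1_{\mathcal E_\lambda}\max_i\bar R^i(T)]=\widetilde O(K+\min\{\lambda,\sqrt T\})$.*

**Remark 1** The first entry of the minimum in (i) gives the bound of HP, including its constant. The second entry does not depend on $i$. For $\lambda=10$ and $\delta=0.01$ we have $\Gamma<34$, whereas $\Lambda_{10}>10^9$.

The gain does not come from $\mathcal E_\lambda$ being negligible. Take zero prior means. By Lemma 4, all suboptimal arms have $\Delta^1(a)\ge\sigma_0/(4\kappa)$ with probability at least $3/4$. All gaps are at most $2\sigma_0\sqrt{2\log(4mK)}$ in absolute value with probability at least $3/4$. Hence $\Pr(\mathcal E_\lambda)\ge1/2$ once $\lambda\ge8\kappa\sqrt{2\log(4mK)}$.

### 4.2 Distribution-Free Method

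Algorithm 3 does not use the prior. It has the staged form of Auer (2002) and of HP's method DF-TSLB, with least-squares estimates in place of sampled ones. Let
$$\alpha=\sigma\sqrt{d\log(1+T/d)+2\log(m/\delta)}+B.$$

> **Algorithm 3** Staged elimination for MOSLB
>
> For $t=1,\dots,T$:
>
> 1. Set $V_t=I+\sum_{\tau<t}x_\tau x_\tau^\top$, $\ \hat\theta^i_t=V_t^{-1}\sum_{\tau<t}y^i_\tau x_\tau$ and $\hat\mu^i=\langle\hat\theta^i_t,\cdot\rangle$.
> 2. Set $S=\mathcal A_t$ and $s=0$.
> 3. While $2^{-s}>1/T$ and $\max_{x\in S}\|x\|_{V_t^{-1}}\le2^{-s-1}$: increase $s$ by one, then set $S\leftarrow\mathrm{LAE}(S,\hat\mu,\alpha2^{-s})$.
> 4. Play $x_t\in\arg\max_{x\in S}\|x\|_{V_t^{-1}}$.

**Theorem 2** *Assume (2) and (3). Let $\ell=\sqrt{2\log(2mT/\delta)}$ and $C=5\ell(b+2)(b+\ell)$. Algorithm 3 satisfies the following.*

*(i) Suppose that $\delta\le1/(1+\lambda)$, or that all arm sets are equal. On $\mathcal E_\lambda$ up to probability $4\delta$, for all $i\in[m]$,*
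$$\bar R^i(T)\le13\min\{\Lambda_i,\ C\Lambda_{p+1}\Gamma\}\cdot\alpha\sqrt{dT\log(1+T/d)}.$$

*(ii) If all arm sets are equal and $\delta=1/T$, then $\mathbb E[\mathbf 1_{\mathcal E_\lambda}\max_i\bar R^i(T)]=\widetilde O(\Lambda_{p+1}d\sqrt T)$.*

**Remark 2** For $p=1$ we have $\Lambda_{p+1}=1+\lambda$. The factor $C$ depends neither on $d$ nor on the arm sets. The bound with $\Lambda_i$ holds for every fixed parameter satisfying (4) and (5), so the guarantee of HP's Theorem 2 is retained. The prior is needed only for the cap.

Condition (5) can fail for every finite $\lambda$. On a Euclidean ball, for example, the first gap grows quadratically near the optimum, while the other gaps generally vary linearly. The next result does not use (5).

**Theorem 3** *Assume (3) with $p=1$. For every algorithm, every event $F$ and every $i\ge2$,*
$$\mathbb E[\mathbf 1_F\bar R^i(T)]\le2\sqrt{\sigma_0(\sqrt d+b^2)\,T\ \mathbb E[\mathbf 1_FR^1(T)]}.$$

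**Remark 3** Run Algorithm 3 on the first objective alone with $\delta=1/T$, and take $F=\{\|\theta^1\|\le B\}$. This gives $\widetilde O((dT)^{3/4})$ on every objective, with no trade-off assumption. Taking $F=\mathcal E_\lambda$ shows that the same bound holds for each objective in the setting of Theorem 2(ii).

## 5 UPPER BOUNDS VS. LOWER BOUNDS

In this section $\lambda\ge3$, the prior means are zero, and the noises are independent standard normals. The letter $c$ denotes a positive universal constant. Algorithms may know $\lambda$, $\delta$, $T$ and the prior.

**Theorem 4** *Consider MOMAB with $K=2$ and $\sigma_0^2=1/8$, and let $2\le i\le m$. Let $X\ge2$ be an integer with $X\le\min\{\lambda^{i-1},c\Gamma/\log(e/\delta)\}$, and let $T\ge X^2$. For every algorithm, with probability at least $\delta$, the event $\mathcal E_\lambda$ holds and the suboptimal arm $a$ satisfies*
$$R^i(T)\ge\frac{X^2}{4\Delta^i(a)}>0\qquad\text{or}\qquad R^1(T)\ge\frac{T/X^2-1}{\Delta^1(a)}.$$
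*Moreover, for $m=3$ and $T\ge8$, every algorithm has $\mathbb E[\mathbf 1_{\mathcal E_\lambda}\max_jR^j(T)]\ge c\min\{\lambda,\sqrt T\}$.*

**Remark 4** The second alternative is linear in $T$. Any algorithm that keeps a logarithmic bound on the first objective must therefore pay $\min\{\Lambda_i,\Gamma\}^2$ on objective $i$, up to logarithms. So the factor in Theorem 1(i) is optimal for each $i$ and each $m$.

**Theorem 5** *Consider MOSLB with $d=3$, $p=1$, $\sigma_0=1$ and $B=9$, and let $\delta\le c$. Let $X\ge2$ be an integer with $X\le c\lambda\Gamma/\log(e/\delta)$. Let $T\ge X^4$ and $m=2+\lceil\log_\lambda X\rceil$. There is a fixed arm set on which, for every algorithm, with probability at least $\delta$, the event $\mathcal E_\lambda$ holds and*
$$\max_jR^j(T)\ge\frac X{20}\sqrt{T/m}.$$
*Moreover, for $m=3$ and $T\ge16$, there is a fixed arm set on which every algorithm has $\mathbb E[\mathbf 1_{\mathcal E_\lambda}\max_jR^j(T)]\ge c\min\{\lambda\sqrt T,T^{3/4}\}$.*

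**Remark 5** Here $m\le4\log(e/\delta)$, so the cap $(1+\lambda)\Gamma$ is optimal up to logarithms. The last statement matches Theorems 2(ii) and 3 in both $\lambda$ and $T$.

## 6 CONCLUSION AND FUTURE WORK

Under a Gaussian prior, the cost of a priority hierarchy grows as $\Lambda_i$ only until it reaches $\Gamma$ for finitely many arms, or $(1+\lambda)\Gamma$ for general linear arm sets. The exponential dependence on $i$ can thus be removed, and what remains is necessary.

Several questions are left open. Our lower bounds require $\lambda\ge3$ and match only up to logarithms. The linear lower bound has $d=3$, so it does not show that $d$ and $\Gamma$ must multiply. The linear cap also requires arm sets chosen independently of the random parameters.

## REFERENCES

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.

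S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013.

Anonymous. Multi-objective bandits with hierarchical preferences: A Thompson sampling approach. Manuscript under review, n.d.

A. Atsidakou, B. Kveton, S. Katariya, C. Caramanis, and S. Sanghavi. Finite-time logarithmic Bayes regret upper bounds. *NeurIPS*, 2023.

P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 3, 2002.

R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 35(4), 2006.

Z. W. Birnbaum. An inequality for Mill's ratio. *Ann. Math. Statist.*, 13, 1942.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

V. Chernozhukov, D. Chetverikov, and K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields*, 162, 2015.

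A. Hüyük and C. Tekin. Multi-objective multi-armed bandit with lexicographically ordered and satisficing objectives. *Machine Learning*, 110(6), 2021.

T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.*, 15(3), 1987.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.

D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM*, 51(3), 2004.

C. Tekin and E. Turgay. Multi-objective contextual multi-armed bandit with a dominant objective. *IEEE Trans. Signal Process.*, 66(14), 2018.

B. Xue, J. Cheng, F. Liu, Y. Wang, and Q. Zhang. Multiobjective Lipschitz bandits under lexicographic ordering. *AAAI*, 2024.

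B. Xue, X. Lin, X. Zhang, and Q. Zhang. Multiple trade-offs: An improved approach for lexicographic linear bandits. *AAAI*, 2025.

B. Xue, Y. Wan, Z. Lu, and Q. Zhang. Beyond the lower bound: Bridging regret minimization and best arm identification in lexicographic bandits. *AAAI*, 2026a. arXiv:2511.05802.

B. Xue, J. Cheng, H. Jing, H. Li, and S. Qiu. Efficient online lexicographic generalized low-rank matrix bandits. arXiv:2608.04324, 2026b.

## A PROOF OF THEOREM 1

Lemmas 1–3 serve both models. The first is the known guarantee for LAE (Xue et al., 2024; HP, Lemmas 2 and 6).

**Lemma 1** *Suppose that (5) holds, that $x^*\in S$, and that $|\hat\mu^i-\mu^i|\le\varepsilon$ on $S$ for all $i$. Then $\mathrm{LAE}(S,\hat\mu,\varepsilon)$ contains $x^*$, and all its arms have $\tilde\Delta(x)\le4\varepsilon$.*

**Proof:** We show by induction that $x^*\in S^i$ and that $\Delta^i\le4\Lambda_i\varepsilon$ on $S^i$. Every $x\in S^{i-1}$ has $-\Delta^i(x)\le(4\Lambda_i-4)\varepsilon$. For $i=1$ this is the optimality of $x^*$. For $i\ge2$ it follows from (5), the induction hypothesis and $\lambda\Lambda_{i-1}=\Lambda_i-1$. Hence $\hat\mu^i(x)-\hat\mu^i(x^*)\le(4\Lambda_i-2)\varepsilon$ on $S^{i-1}$, and $x^*\in S^i$. Any $x\in S^i$ satisfies $\hat\mu^i(x^*)-\hat\mu^i(x)\le(4\Lambda_i-2)\varepsilon$, so $\Delta^i(x)\le4\Lambda_i\varepsilon$. □

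We use the inequality
$$\sup_{y\ge z}\varphi(y)\le(1+z_+)\bar\Phi(z)\qquad(z\in\mathbb R).\tag{9}$$
For $z\ge0$ it follows from Birnbaum's (1942) bound $\varphi(z)/\bar\Phi(z)\le(z+\sqrt{z^2+4})/2$. For $z<0$ it follows from $\varphi\le1/2$.

**Lemma 2** *Let $U$ be a nonempty set of unit vectors, let $g\sim\mathcal N(0,I)$, and let $M=\sup_{u\in U}\langle\nu+g,u\rangle$ for a fixed vector $\nu$. Then $\Pr(|M|\le\eta)\le2\kappa'\eta$ for all $\eta>0$, with $\kappa'=2+\|\nu\|$. If $|U|\le K$, one may instead take $\kappa'=\kappa$.*

**Proof:** First let $U$ be finite, so that the maximizer $u^*$ is almost surely unique. For $u\in U$, write $\nu+g=su+w$ with $w\perp u$. Then $s\sim\mathcal N(\nu_u,1)$ is independent of $w$, where $\nu_u=\langle\nu,u\rangle$. Given $s$, the probability that $u^*=u$ is
$$G_u(s)=\Pr\big(\langle w,v\rangle\le s(1-\langle u,v\rangle)\text{ for all }v\in U\big),$$
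which is nondecreasing in $s$. By (9), the density $f$ of $M$ satisfies
$$\begin{aligned}f(s)=\sum_u\varphi(s-\nu_u)G_u(s)&\le\sum_u\big(1+(s-\nu_u)_+\big)\int_s^\infty\varphi(y-\nu_u)G_u(y)\,dy\\&=\mathbb E\big[(1+(s-\nu_{u^*})_+)\mathbf 1\{M\ge s\}\big].\end{aligned}$$
For $s\le1$ this is at most $2+\|\nu\|$. That proves the first claim for $\eta\le1$, and the claim is trivial for $\eta>1$. On $\{M\ge s\}$ we also have $s-\nu_{u^*}\le\langle g,u^*\rangle$. Thus $f\le1+\mathbb E\max_u\langle g,u\rangle_+\le\kappa$ when $|U|\le K$.

For infinite $U$, take increasing finite subsets with dense union. Their maxima $M_k$ converge to $M$, so $\Pr(|M|\le\eta)\le\liminf_k\Pr(|M_k|\le\eta')$ for every $\eta'>\eta$. Let $\eta'\downarrow\eta$. □

Now fix a compact arm set $\mathcal A$ and the prior (3). The lexicographic maximizers of the first $p-1$ objectives form a fixed compact set. Its support function is differentiable almost everywhere, so $\theta^p$ almost surely has a unique maximizer on it. Hence $x^*$ is determined by $\theta^1,\dots,\theta^p$, and $\tilde\Delta(x)>0$ for $x\ne x^*$. Define
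$$Z=\sup_{x\in\mathcal A\setminus\{x^*\}}\frac{\sigma_0\|x-x^*\|}{\tilde\Delta(x)},$$
with $Z=0$ if $\mathcal A$ is a single point. For $z>0$ and $j\ge p$, let $U_j$ be the set of directions $u=(x-x^*)/\|x-x^*\|$, with $x\in\mathcal A\setminus\{x^*\}$, such that
$$\langle\theta^l,u\rangle\ge-\sigma_0\Lambda_l/z\qquad\text{for all }l\le j.$$
The next lemma is the main step.

**Lemma 3** *For $0\le n\le m-p$,*
$$\Pr(\mathcal E_\lambda,\ Z>z)\le\Pr(U_p\ne\emptyset)\prod_{j=p+1}^{p+n}\frac{2\kappa'\Lambda_j}z,$$
*where $\kappa'=b+2$. If $|\mathcal A|\le K$, one may take $\kappa'=\kappa$, whatever the prior means.*

**Proof:** Suppose that $\mathcal E_\lambda$ holds and $Z>z$. Then every $U_j$ is nonempty. For $j>p$, put
$$M_j=\sup_{u\in U_{j-1}}\langle\theta^j,u\rangle/\sigma_0.$$
Since $\emptyset\ne U_j\subseteq U_{j-1}$, we have $M_j\ge-\Lambda_j/z$. Dividing (5) by $\sigma_0\|x-x^*\|$ gives $M_j\le\lambda\Lambda_{j-1}/z\le\Lambda_j/z$. So the event
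$$B_j=\{U_{j-1}\ne\emptyset,\ |M_j|\le\Lambda_j/z\}$$
occurs for every $j>p$.

We bound the probability of these events under the unconditioned prior. The set $U_{j-1}$ and the events $\{U_p\ne\emptyset\},B_{p+1},\dots,B_{j-1}$ are determined by $\theta^1,\dots,\theta^{j-1}$. The vector $\theta^j$ is independent of these. Lemma 2 gives $\Pr(B_j\mid\theta^1,\dots,\theta^{j-1})\le2\kappa'\Lambda_j/z$. Multiply over $j=p+1,\dots,p+n$. □

With finitely many arms, the first objective supplies one more small factor.

**Lemma 4** *Assume (1). Let $g_a=(\theta^1_a-\theta^1_{0,a})/\sigma_0$, and let $Q(\eta)$ count the arms $a\ne a^*$ with $\Delta^1(a)\le\sigma_0\eta$. Then $\Pr(Q(\eta)\ge1)\le\kappa\eta$. For every integer $r\ge1$ and every $u\ge0$,*
$$\Pr\big(Q(\eta)\ge r,\ \max_ag_a\le u\big)\le\big((1+u)\eta\big)^r.$$

**Proof:** We may assume $r<K$. Condition on the set $I$ of the $r$ best arms for objective 1, and on the means of the other arms. Let $y$ be the largest of those other means. The variables $g_a$, $a\in I$, are then independent standard normals conditioned to exceed $z_a=(y-\theta^1_{0,a})/\sigma_0$.

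The event $Q(\eta)\ge r$ requires $g_a\le z_a+\eta$ for all $a\in I$. By (9), its conditional probability is at most $\prod_{a\in I}\eta(1+(z_a)_+)$. If some $z_a>u$, then $\max_ag_a\le u$ is impossible, and this gives the second claim. For the first, take $r=1$ and use $(z_a)_+\le\max_{a'}(g_{a'})_+$, whose mean is at most $\kappa-1$. □

We now prove the theorem. Let $W=\sigma_0/\min_{a\ne a^*}\tilde\Delta(a)$. Identify the arms with the standard basis of $\mathbb R^K$, so that $p=1$ and $Z=\sqrt2W$. For $z=\sqrt2w$, the event $U_1\ne\emptyset$ is the event $Q(1/w)\ge1$. Lemmas 3 and 4 give
$$\Pr(\mathcal E_\lambda,\ W>w)\le\prod_{j=1}^n\frac{\sqrt2\kappa\Lambda_j}w\qquad(n\in[m]).\tag{10}$$
In particular, $W\le\sqrt2\kappa\Gamma_n$ on $\mathcal E_\lambda$ up to probability $\delta$.

Draw the reward sequence of every arm in advance. Over the prior and the noise, the error of a posterior mean based on $k$ samples is $\mathcal N(0,\hat\sigma_k^2)$. Let $\mathcal G$ be the event that all these errors, for $0\le k<T$, are at most $\hat\sigma_k\sqrt{2L}$ in absolute value. A union bound gives $\Pr(\mathcal G)\ge1-\delta$. The case $k=0$ shows that on $\mathcal G$,
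$$\max_ag_a\le\sqrt{2L},\qquad|\Delta^i(a)|\le\sigma_0H\quad\text{for all }i,a.\tag{11}$$
On $\mathcal E_\lambda\cap\mathcal G$, Lemma 1 shows that an arm played in sweep $k\ge1$ has $\tilde\Delta(a)\le4\sigma\sqrt{2L/k}$. So each $a\ne a^*$ is played
$$N_a\le1+32\sigma^2L/\tilde\Delta(a)^2\tag{12}$$
times. This is the effective-gap bound of Xue et al. (2026a).

*Part (i).* By (12), it suffices to show $\Delta^i(a)\le\min\{\Lambda_i,\sqrt2\kappa H\Gamma\}\tilde\Delta(a)$. The first entry holds by the definition of $\tilde\Delta$. If $\Gamma\ge\Lambda_m$, it is the smaller entry. Otherwise $\Gamma=\Gamma_n$ for some $n\le m$, by (8). Then (10) and (11) give $\Delta^i(a)\le HW\tilde\Delta(a)\le\sqrt2\kappa H\Gamma\tilde\Delta(a)$, with a further failure probability of $\delta$.

*Part (ii).* Put $\eta=1/(2+2\sqrt{2L})$ and $r=\lceil\log_2(1/\delta)\rceil$. By Lemma 4 and (11), the event $\mathcal G'=\mathcal G\cap\{Q(\eta)<r\}$ has probability at least $1-2\delta$. On $\mathcal E_\lambda\cap\mathcal G'$, all but at most $r$ suboptimal arms have $\tilde\Delta(a)\ge\Delta^1(a)>\sigma_0\eta$. Therefore
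$$\max_i\bar R^i(T)\le\sigma_0H\min\left\{T,\ K+\frac{32\sigma^2L}{\sigma_0^2}\Big(\frac K{\eta^2}+rW^2\Big)\right\}=\widetilde O\big(K+\min\{W^2,T\}\big).\tag{13}$$
Now apply (10).

*Part (iii).* The cases $n=1$ and $n=2$ of (10) give
$$\mathbb E[\mathbf 1_{\mathcal E_\lambda}\min\{W^2,T\}]\le1+\int_1^T\min\left\{\frac{\sqrt2\kappa}{\sqrt x},\frac{2\kappa^2(1+\lambda)}x\right\}dx=\widetilde O\big(\min\{\sqrt T,1+\lambda\}\big).$$
Insert this in (13). By Cauchy–Schwarz, the complement of $\mathcal G'$ contributes at most $T\sqrt{2\delta}\,(\mathbb E\max_{i,a}|\Delta^i(a)|^2)^{1/2}=\widetilde O(1)$. □

## B PROOF OF THEOREM 2

**Lemma 5** *For any fixed parameters satisfying (4) and (5), with probability at least $1-\delta$,*
$$\sum_{t=1}^T\tilde\Delta_t(x_t)^2\le169\,\alpha^2d\log(1+T/d).$$

**Proof:** We use two results of Abbasi-Yadkori et al. (2011). Their Theorem 2, with a union bound over objectives, gives $\|\hat\theta^i_t-\theta^i\|_{V_t}\le\alpha$ for all $i$ and $t\le T$, with probability at least $1-\delta$. Their Lemma 11 gives $\sum_t\|x_t\|^2_{V_t^{-1}}\le2d\log(1+T/d)$.

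On the first event, every call to LAE has the accuracy required by Lemma 1. By induction on $s$, the set $S$ contains $x^*_t$ and satisfies $\tilde\Delta_t\le4\alpha2^{-s}$. The case $s=0$ holds because all gaps are at most $2B\le2\alpha$. When the loop ends, $2^{-s}\le\max\{1/T,2\|x_t\|_{V_t^{-1}}\}$. The sum is therefore at most $16\alpha^2(1/T+8d\log(1+T/d))$. Finally, $d\log(1+T/d)\ge\log2$. □

Lemma 3 controls the distance from an arm to the optimum. Converting that distance into a gap by Cauchy–Schwarz would cost a factor $\sqrt d$. The next lemma avoids this by transferring the constraint on objective $p+1$ to all later objectives. Write $Z_t$ for the variable $Z$ of the set $\mathcal A_t$.

**Lemma 6** *Let $m>p$. On $\mathcal E_\lambda$ up to probability $\delta$, for all $t$, all $i$ and all $x\in\mathcal A_t$,*
$$|\Delta^i_t(x)|\le\big(\Lambda_{p+1}+2(b+\ell)Z_t\big)\tilde\Delta_t(x).$$

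**Proof:** For $i\le p$, use (6). For $i>p$, condition on $\theta^1,\dots,\theta^p$ and fix a round with more than one arm. The function
$$Y(\theta)=\sup_{x\in\mathcal A_t\setminus\{x^*_t\}}\frac{\langle\theta,x-x^*_t\rangle-\lambda\max_{j\le p}\Delta^j_t(x)}{\|x-x^*_t\|}$$
is then deterministic, finite and 1-Lipschitz. Condition (5) for objective $p+1$ says that $Y(\theta^{p+1})\le0$.

Write $\theta^i=\theta^i_0+\sigma_0g_i$. For either sign, $Y(\pm\sigma_0g_i)-Y(\sigma_0g_{p+1})$ has mean zero and is a $2\sigma_0$-Lipschitz function of $(g_{p+1},\dots,g_m)$. A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $\ell$ with probability at most $e^{-\ell^2/2}$ (Boucheron et al., 2013, Theorem 5.6). Since $e^{-\ell^2/2}=\delta/(2mT)$, with probability at least $1-\delta$ these differences are at most $2\sigma_0\ell$ for all $t$, all $i>p$ and both signs.

Restoring the two prior means changes each difference by at most $2b\sigma_0$. On $\mathcal E_\lambda$ we obtain $Y(\pm\theta^i)\le2\sigma_0(b+\ell)$, that is,
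$$|\Delta^i_t(x)|\le\lambda\max_{j\le p}\Delta^j_t(x)+2(b+\ell)\sigma_0\|x-x^*_t\|.$$
The first term is at most $\Lambda_{p+1}\tilde\Delta_t(x)$, and $\sigma_0\|x-x^*_t\|\le Z_t\tilde\Delta_t(x)$. □

Put $D=13\alpha\sqrt{dT\log(1+T/d)}$ and $\bar Z=(T^{-1}\sum_tZ_t^2)^{1/2}$. By Cauchy–Schwarz, Lemma 5 and (6) give $\bar R^i(T)\le\Lambda_iD$. If $m\le p+1$, this proves both parts, because the failure event contributes at most $2BT\delta$ to the expectation. So let $r=m-p\ge2$. Lemmas 5 and 6 give, on $\mathcal E_\lambda$ up to probability $2\delta$,
$$\bar R^i(T)\le\min\big\{\Lambda_i,\ \Lambda_{p+1}+2(b+\ell)\bar Z\big\}\,D\qquad\text{for all }i.\tag{14}$$
Expanding the product shows that $\Lambda_{p+j}\le\Lambda_{p+1}\Lambda_j$. Hence Lemma 3 yields, for $1\le n\le r$,
$$\Pr(\mathcal E_\lambda,\ Z_t>z)\le\delta\,(z_n/z)^n,\qquad z_n=2(b+2)\Lambda_{p+1}\Gamma_n.\tag{15}$$

*Part (i).* If $\Gamma\ge\Lambda_r$, then $\Lambda_m\le\Lambda_{p+1}\Gamma$, and the first entry of (14) suffices. Otherwise $\Gamma=\Gamma_n$ for some $n\le r$, by (8). If all arm sets are equal, (15) gives $\bar Z\le z_n$ on $\mathcal E_\lambda$ up to probability $\delta$.

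Now suppose $\delta\le1/(1+\lambda)$. Then $\Gamma_2\le\Gamma_1$, so we may take $n\ge2$. The variables $\xi_t=\mathbf 1_{\mathcal E_\lambda}(Z_t/z_n)^n$ satisfy $\Pr(\xi_t>x)\le\delta/x$. Consequently,
$$\Pr\big(\max_t\xi_t>T\big)\le\delta,\qquad\mathbb E\min\{\xi_t,T\}\le\delta\big(1+\log(T/\delta)\big)\le\delta\ell^2.$$
By Markov's inequality, $T^{-1}\sum_t\xi_t\le\ell^2$ with probability at least $1-2\delta$. On $\mathcal E_\lambda$, the power mean inequality then gives $\bar Z\le z_n\ell^{2/n}\le z_n\ell$.

In both cases the second entry of (14) is at most $(1+4\ell(b+2)(b+\ell))\Lambda_{p+1}\Gamma\le C\Lambda_{p+1}\Gamma$.

*Part (ii).* On $\mathcal E_\lambda$ every regret is at most $2BT\le2DT$. We may therefore replace $\bar Z=Z_1$ by $\min\{Z_1,T\}$ in (14). Integrating (15) with $n=1$ gives
$$\mathbb E[\mathbf 1_{\mathcal E_\lambda}\min\{Z_1,T\}]\le1+2(b+2)\Lambda_{p+1}\log T.$$
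The failure event of (14) contributes at most $4BT\delta=4B$. □

## C PROOF OF THEOREM 3

Fix a round and $s>0$. The function $J(\theta)=\max_{x\in\mathcal A_t}\langle\theta,x\rangle$ is convex and 1-Lipschitz. Define
$$A_\pm=J(\theta^1\pm s\theta^i)-\langle\theta^1\pm s\theta^i,x^*_t\rangle\ge0.$$
Every arm satisfies $-\Delta^1_t(x)\mp s\Delta^i_t(x)\le A_\pm$. Hence
$$s|\Delta^i_t(x)|\le\Delta^1_t(x)+A_++A_-,\qquad A_++A_-=J(\theta^1+s\theta^i)+J(\theta^1-s\theta^i)-2J(\theta^1).$$

Let $f(\nu)=\mathbb EJ(\nu+\sigma_0g)$ with $g\sim\mathcal N(0,I)$. The vector $\theta^1\pm s\theta^i$ is Gaussian with covariance $\sigma_0^2(1+s^2)I$. Since $\sqrt{1+s^2}-1\le s^2/2$ and $J$ is 1-Lipschitz,
$$\mathbb EJ(\theta^1\pm s\theta^i)\le f(\theta^1_0\pm s\theta^i_0)+\sigma_0s^2\sqrt d/2.$$
By Gaussian integration by parts, the second derivative of $f$ in a direction $v$ equals
$$\sigma_0^{-1}\,\mathbb E\big[\langle\nabla J(\nu+\sigma_0g),v\rangle\langle g,v\rangle\big]\le\|v\|^2/\sigma_0.$$
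Thus $f(\theta^1_0+s\theta^i_0)+f(\theta^1_0-s\theta^i_0)-2f(\theta^1_0)\le s^2b^2\sigma_0$, and $\mathbb E[A_++A_-]\le s^2\sigma_0(\sqrt d+b^2)$. Summing over rounds gives
$$\mathbb E[\mathbf 1_F\bar R^i(T)]\le s^{-1}\mathbb E[\mathbf 1_FR^1(T)]+sT\sigma_0(\sqrt d+b^2).$$
Take the infimum over $s$. □

## D PROOFS OF THEOREMS 4 AND 5

We use the Bretagnolle–Huber inequality: $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $A$ (Lattimore & Szepesvári, 2020, Theorem 14.2).

Both constructions need gaps that satisfy (5) whichever of two arms is optimal. Let
$$n=\lceil\log_\lambda X\rceil,\qquad m_0=n+2,\qquad\beta_j=\min\{1,\lambda^{j-1}/X\}.$$
Thus $\beta_j=\lambda^{j-1}/X$ for $j\le n$, and $\beta_j=1$ for $j>n$. For $2\le j\le m_0$, define
$$I_j=(-1)^{i-j}\beta_j\Big[1-\frac j{2m_0},\ 1-\frac{j-1}{2m_0}\Big],$$
where $i$ is the objective in Theorem 4, and $i=m_0$ in Theorem 5. The interval $I_j$ has length $\beta_j/(2m_0)$. Any numbers $v_j\in I_j$ alternate in sign and satisfy
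$$|v_2|\le\lambda/X,\qquad|v_j|\le\lambda|v_{j-1}|\ \ (j\ge3),\qquad|v_{m_0-1}|,|v_{m_0}|\in[\tfrac12,1].\tag{16}$$

**Lemma 7** *Let $v_j\in I_j$ and $\tau\in\mathbb R$. If an arm has $\Delta^1\ge|\tau|/X$ and $\Delta^j\ge\tau v_j$ for $2\le j\le m_0$, then it satisfies (5) for these objectives.*

**Proof:** For $j=2$, we have $-\Delta^j\le\lambda|\tau|/X\le\lambda\Delta^1$. Let $j\ge3$. If $\tau v_j\ge0$, then $-\Delta^j\le0\le\lambda\Delta^1$. Otherwise $\tau v_{j-1}>0$, and $-\Delta^j\le|\tau v_j|\le\lambda\tau v_{j-1}\le\lambda\Delta^{j-1}$. □

The lemma also applies when the list of objectives stops before $m_0$.

**Lemma 8** *Fix $c_0\in(0,1]$, and let $P_r=(c_0/m_0)^{m_0}\prod_{j=r}^n\beta_j$ for $r=1,2$. There is $c>0$, depending only on $c_0$, such that:*

- *if $X\le c\Gamma/\log(e/\delta)$, then $P_1\ge\delta$;*
- *if $X\le c\lambda\Gamma/\log(e/\delta)$ and $\delta\le c$, then $P_2\ge\delta$;*
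- *if $X\le\lambda$, then $P_1\ge c/X$ and $P_2\ge c$.*

**Proof:** If $X\le\lambda$, then $n=1$ and $m_0=3$. This gives the last claim, and also the second claim when $n=1$.

Let $k\in\{n-1,n\}$ with $k\ge1$. Since $m_0\le k+3$ and $(k+3)^3\le64^k$, we have $(c_0/m_0)^{m_0}\ge(c_1/m_0)^k$ with $c_1=c_0^4/64$. Since $\lambda^{j-1}\ge\Lambda_j/2$, we also have $\prod_{j\le k}\lambda^{j-1}\ge\delta(\Gamma/2)^k$. Therefore
$$P_1\ge\delta\Big(\frac{c_1\Gamma}{2m_0X}\Big)^n,\qquad\text{and, if }n\ge2,\qquad P_2\ge\delta\Big(\frac{c_1\lambda\Gamma}{2m_0X}\Big)^{n-1}.$$
In the first two claims $X\le\lambda/\delta$ by (7), so $m_0\le4\log(e/\delta)$. It suffices to take $c=c_1/8$. □

### D.1 Proof of Theorem 4

*Lower objectives.* For $j\ge2$, let $v_j=\theta^j_1-\theta^j_2$ be the difference between the two arms. These variables are independent $\mathcal N(0,1/4)$. We require $v_j\in I_j$ for $2\le j\le\min\{m,m_0\}$. Since $X\le\lambda^{i-1}$, we have $i\ge m_0-1$. So $v_i\in[\frac12,1]$ if $i\le m_0$. If $i>m_0$, we add $v_i\in[\frac12,1]$ as a requirement.

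List the remaining variables $2v_j$, for $j>m_0$ and $j\ne i$, in order as $g_1,g_2,\dots$. We require
$$-\zeta g_k\le\lambda\max\{1,\zeta g_1,\dots,\zeta g_{k-1}\}\qquad\text{for all $k$ and both }\zeta=\pm1.\tag{17}$$
This has probability at least $1/2$, whatever $m$ is. To see it, note that (9) gives $\bar\Phi(x)\ge\varphi(x)/(1+x)\ge e^{-9x^2/4}$ for $x\ge1$. Hence $2\bar\Phi(\lambda x)\le e^{-9x^2/2}\le\bar\Phi(x)^2$. So (17) fails at index $k$ with probability at most
$$\mathbb E\big[\bar\Phi(\max\{1,g_1,\dots,g_{k-1}\})^2\big]\le\min\Big\{\bar\Phi(1)^2,\ \frac2{k(k+1)}\Big\}.$$
The second entry is the second moment of the minimum of $k-1$ uniform variables. The sum over $k$ is at most $8\bar\Phi(1)^2+2/9<1/2$.

*Two instances.* Fix lower objectives that meet these requirements. For $w\in[0,1]$, $v_1\in[1/X,2/X]$ and $\zeta=\pm1$, let
$$(\theta^1_1,\theta^1_2)=(w,\ w-\zeta v_1).$$
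Arm 1 is optimal when $\zeta=1$, and arm 2 is optimal when $\zeta=-1$. The suboptimal arm has gaps $(v_1,\zeta v_2,\dots,\zeta v_m)$.

Lemma 7 with $\tau=\zeta$ gives (5) up to objective $m_0$. If $m>m_0$, one of these first gaps is at least $1/2$ by (16). Then (17) and $|v_i|\le1\le\lambda/2$ give (5) for the remaining objectives. So both instances lie in $\mathcal E_\lambda$.

*Testing.* Let $A$ be the event that arm 2 is played at least $X^2$ times. It is determined by the algorithm's randomness, the rewards of arm 1, and the first $X^2$ rewards of arm 2. The two laws of these data have divergence $X^2(2v_1)^2/2\le8$. Hence
$$\Pr\nolimits_{\zeta=1}(A)+\Pr\nolimits_{\zeta=-1}(A^c)\ge e^{-8}/2.$$
If $\zeta=1$ and $A$ occurs, then $R^i(T)\ge X^2v_i\ge X^2/(4v_i)$. If $\zeta=-1$ and $A$ fails, then $R^1(T)\ge(T-X^2)v_1\ge(T/X^2-1)/v_1$. These are the two alternatives of the theorem.

*Prior mass.* The two regions for $(\theta^1_1,\theta^1_2)$ are disjoint, and each has area $1/X=\beta_1$. The prior density on them is bounded below by a universal constant, as is the density of each $v_j$ on $[-1,1]$. Integrating the testing bound shows that the event of the theorem has probability at least $P_1$, for a universal $c_0$. Lemma 8 proves the first statement.

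For the expectation, take $i=m=3$ and $X=\lfloor\min\{\lambda,\sqrt{T/2}\}\rfloor\ge2$. The construction did not use the upper bound on $X$ in terms of $\Gamma$. So with probability at least $P_1\ge c/X$, the event $\mathcal E_\lambda$ holds and the suboptimal arm is played at least $X^2$ times. By (16), its gap on objective 2 or 3 is at least $1/2$. Since $\max_jR^j(T)\ge R^1(T)\ge0$ always, the expectation is at least $cX/2$. □

### D.2 Proof of Theorem 5

*Arms and parameters.* Here $m=m_0$. Let $\rho=X^2/(5\sqrt{mT})\le1/5$, and take the arms
$$x^{(k)}=\rho\Big(\frac kX,\ -\frac{k^2}{X^2},\ \frac{(-1)^k}{X^2}\Big),\qquad k=0,\dots,X.$$
For $h\in\{0,\dots,X-1\}$ and $\zeta=\pm1$, consider the parameters
$$\theta^j=\Big(v_j+\frac{(2h+1)a_j}X,\ a_j,\ \zeta z_j\Big),\qquad j\in[m],\tag{18}$$
where $a_j,z_j\in[2,3]$, $|v_1|\le1/(2X)$, and $v_j\in I_j$ for $j\ge2$. Their norms are at most $\sqrt{67}<9$.

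*Gaps.* Let $k_\zeta$ be the element of $\{h,h+1\}$ with $(-1)^{k_\zeta}=\zeta$. Put
$$\tau_k=\frac{\rho(k_\zeta-k)}X,\qquad q_k=(k-h)(k-h-1)\ge0,\qquad q'_k=1-\zeta(-1)^k\ge0.$$
Direct computation gives
$$\langle\theta^j,x^{(k_\zeta)}-x^{(k)}\rangle=\tau_kv_j+\frac\rho{X^2}(a_jq_k+z_jq'_k).\tag{19}$$
We have $q_k+q'_k\ge|k-k_\zeta|$. Indeed, $q'_k=2$ at the other element of $\{h,h+1\}$, and $q_k\ge|k-k_\zeta|$ outside that pair. The last term of (19) is therefore at least $2|\tau_k|/X$.

It follows that $x^{(k_\zeta)}$ is the unique optimal arm, that $\Delta^1(x^{(k)})\ge|\tau_k|/X$, and that $\Delta^j(x^{(k)})\ge\tau_kv_j$. By Lemma 7, all parameters (18) lie in $\mathcal E_\lambda$.

*Testing.* Let $\bar k$ be the average index of the played arms. Then $R^j(T)\ge v_j\rho T(k_\zeta-\bar k)/X$. The numbers $v_{m-1}$ and $v_m$ have opposite signs and magnitude at least $1/2$. Whenever $|k_\zeta-\bar k|\ge1/2$, we obtain
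$$\max_jR^j(T)\ge\frac{\rho T}{4X}=\frac X{20}\sqrt{T/m}.\tag{20}$$
This happens on $A=\{\bar k\ge h+\frac12\}$ if $k_\zeta=h$, and on $A^c$ if $k_\zeta=h+1$.

Changing $\zeta$ moves each mean reward by at most $6\rho/X^2$. By the chain rule, the divergence between the two laws of the history is at most $18mT\rho^2/X^4<1$. The probabilities of (20) under the two signs therefore sum to at least $1/(2e)$.

*Prior mass.* The regions (18) are disjoint for different pairs $(h,\zeta)$. The third coordinate of $\theta^1$ determines $\zeta$, and $X$ times the ratio of its first two coordinates is within $1/4$ of $2h+1$. The map $(v_j,a_j,z_j)\mapsto\theta^j$ preserves volume, so each region has volume $X^{-1}\prod_{j=2}^m\beta_j/(2m)$. The prior density of each $\theta^j$ is bounded below by a universal constant on the ball of radius 9.

Integrate the testing bound and sum over the $X$ values of $h$. This shows that $\mathcal E_\lambda$ and (20) hold together with probability at least $P_2$, for a universal $c_0$. Lemma 8 proves the first statement.

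For the expectation, take $X=\lfloor\min\{\lambda,T^{1/4}\}\rfloor\ge2$. Then $m=3$ and $P_2\ge c$. Since $\max_jR^j(T)\ge0$, inequality (20) gives the claim after reducing $c$. □
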